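\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{\it Theorem}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{example}{\it Example}

\begin{document}
\title{Zero-Error Feedback Capacity of Parallel Channels and Bode Integral: Power Allocation against Arbitrary Colored Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the zero-error feedback capacity of parallel channels whose additive noise is an arbitrary sequence subject to time-invariant quadratic constraints, such as bounds on its sample autocovariances. The noise may depend on the code and on the message. The capacity equals the largest Bode integral of a linear feedback loop under a gain constraint at each frequency, and a strong converse holds. Hence the recursive codes obtained from observers of noiseless anti-stable plants are optimal among all codes. For $n$ channels and $p$ lags, a plant of dimension $n(p+1)$ suffices. When only the spatial covariance is constrained, the optimal policy shares the power equally among the best eigenchannels. For a single channel with an open set of autocovariance constraints, the zero-error capacity at high power is exactly the feedback capacity of the worst Gaussian noise.
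\end{abstract}

\section{Introduction}

The feedback capacity of additive colored Gaussian noise (ACGN) channels \cite{cp} is now well understood. Kim \cite{kim} gave a variational formula, and Sabag, Kostina and Hassibi \cite{skh} gave a convex program for vector channels. The proof that codes of Schalkwijk--Kailath type \cite{sk} are optimal on a single channel was completed in \cite{fay,sxh}. Fang and Zhu \cite{fz} built codes for parallel ACGN channels from the Kalman filter of a noiseless anti-stable plant. They suggested that such closed-loop power allocation may be more robust than open-loop water-filling, and left the matter open.

In this paper, we settle the question for the strongest kind of robustness to noise: the code must make no error, and must respect its power budget, for every noise sequence in a given quadratic class. Without feedback this is a packing problem, whose rate is unknown even for Euclidean balls \cite{blachman}. With feedback, we show that the capacity is
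\[
\sup\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log|\det(I+B)|\,\mathrm d\omega:\ B\text{ stable and strictly causal},\ B^*B\preceq PQ,\ Q\in\cQ\Big\},
\]
where $P$ is the power and $\cQ$ is the set of frequency weights that constrain the noise (Theorem~\ref{tcap}). The loop of \cite{fz}, with a suitable plant and observer, therefore cannot be improved by any nonlinear, time-varying or randomized code. We then bound the dimension of the plant (Theorem~\ref{tmodes}) and solve special cases in closed form. Finally, we show that this robustness can cost no rate at all relative to Gaussian noise with the same autocovariances (Theorem~\ref{tfree}).

The closest work is that of Houri, Merhav and Sabag \cite{hms}, on a single channel with noise power at most $V$. For noise that does not depend on the message, they show that the feedback capacity is $\frac12\log(1+P/V)$, whereas linear codes of sublinear dimension attain only $\frac12\log^+(P/V)$. The latter is also the value of our formula in that case, which we do not claim as new; compare the correlated jammer of \cite{medard}. Bounds for an energy-limited adversary who sees the transmission appear in \cite{joshi}, and zero-error feedback capacity over finite alphabets with memory is studied in \cite{saberi}. Without feedback, jamming in colored Gaussian noise is treated in \cite{pereg}, and the worst noise under covariance constraints in \cite{dc}. We know of no earlier capacity result with feedback for message-dependent noise under spectral constraints.

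The link between feedback codes and the Bode integral is due to Elia \cite{elia}, and the direct part of our theorem follows it. The main work is the converse. It rests on an exact duality between the causal filter of the encoder and that of a jammer, in a problem that is not convex. The proof borrows ideas from $H^\infty$ optimization \cite{hm}, from analytic discs \cite{poletsky} and from Blackwell's approachability \cite{blackwell}.

Section~II defines the problem and recalls the coding loop. Section~III contains the results, and Section~IV concludes.

\section{Preliminaries}

Logarithms are natural, $z$ denotes the unit \emph{delay}, and $\int f$ is the mean of $f$ over the unit circle $z=\mathrm e^{\mathrm j\omega}$. We write $H^p$ for the Hardy space of $n\times n$ matrix functions on the unit disc, and $H^p_0$ for its members that vanish at $0$. A function is \emph{real} if its Fourier coefficients are real. Filters, weights and spectra are real unless stated otherwise. A Schur function is an element of the closed unit ball of $H^\infty$. We use the following facts.

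\begin{itemize}
\item[(F1)] A trigonometric polynomial $Q\succeq0$ of degree $p$ equals $w^*w$ for a polynomial $w$ of degree $p$. If $Q\succ0$, then $w$ can be taken invertible on the closed disc \cite{rr}.
\item[(F2)] If $f\in H^2$, $g$ is a scalar outer function and $f/g\in L^1$, then $f/g\in H^1$ \cite{garnett}.
\item[(F3)] For $k\in L^1$, the maximum of $\re\int\tr k\theta$ over Schur functions $\theta\in H^\infty_0$ equals the minimum of $\int\tr(KK^*)^{1/2}$ over $K\in k+H^1$ \cite{sarason,garnett}. For $n=1$ the minimizer is unique. By the singular value decomposition, an extremal pair satisfies $K\theta=(KK^*)^{1/2}$ and $K\theta\theta^*=K$ a.e.
\item[(F4)] If $\Sigma\succ0$ is continuous, its block Toeplitz matrices satisfy $L^{-1}\log\det T_L(\Sigma)\to\int\log\det\Sigma$ \cite{toeplitz}.
\item[(F5)] For a nonzero polynomial $f(z,\mu)$, the integral $\int\log|f(z,z^l)|$ tends to the mean of $\log|f|$ over the torus as $l\to\infty$ \cite{lawton}.
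\end{itemize}

\subsection{Zero-Error Feedback Capacity}

Consider $n$ parallel channels
\[
y_k=x_k+v_k\in\mathbb R^n,\qquad k=1,\dots,N.
\]
For a finitely supported sequence $v$, put $\hat v=\sum_kv_kz^k$ and $\|v\|_Q^2=\int\hat v^*Q\hat v$. Let $\cQ$ be a convex set of continuous weights $Q\succeq0$ that is compact in the uniform norm and contains some $Q_0\succ0$. The noise $v=(v_1,\dots,v_N)$ is \emph{admissible} if
\[
\|v\|_Q^2\le N\quad\text{for all }Q\in\cQ .
\]

Two cases are of particular interest. For a spectrum $S\succ0$, the choice $\cQ=\{S^{-1}/n\}$ bounds the energy of the whitened noise; this is the deterministic form of the ARMA model in \cite{fz}. Alternatively, let $V_0,\dots,V_p$ be the first autocovariances of $S$, and take
\begin{equation}\label{cov}
\cQ=\{Q\succeq0:\ \deg Q\le p,\ \langle Q,V\rangle\le1\},\qquad \langle Q,V\rangle=\int\tr QS .
\end{equation}
By (F1), $v$ is then admissible exactly when the block Toeplitz matrix of its sample autocovariances $N^{-1}\sum_kv_{k+i}v_k^{\mathrm T}$, $0\le i\le p$, is dominated by that of $V_0,\dots,V_p$.

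\begin{definition}
A code consists of Borel maps $x_k=f_k(m,y_1,\dots,y_{k-1})$, with $\|x\|^2\le NP$ for all messages $m$ and all $y$, and a Borel decoder. It has zero error if it decodes every message correctly under every admissible noise. The capacity $C_0(P)$ is the supremum of the rates $R$ for which zero-error codes with at least $\mathrm e^{NR}$ messages exist for all large $N$.
\end{definition}

\subsection{Observer Loop and Bode Integral}

For a weight $Q$, define the largest Bode integral
\begin{equation}\label{bode}
\cB(Q)=\sup\Big\{\int\log|\det(I+B)|:\ B\in H_0^\infty,\ B^*B\preceq Q\text{ a.e.}\Big\}.
\end{equation}
For a polynomial $B$, Jensen's formula shows that the integral is $\sum\log(1/|a|)$, summed over the zeros $a$ of $\det(I+B)$ in the open disc. The next proposition is the construction of \cite{elia,fz} with a worst-case analysis.

\begin{proposition}\label{pcode}
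Let $B$ be a polynomial with $B(0)=0$ and $B^*B\preceq P'Q$, where $P'<P$ and $Q\in\cQ$. Let $a_1,\dots,a_d$ be any conjugation-closed selection of the zeros of $\det(I+B)$ in the open disc. Then every $R<\sum_i\log(1/|a_i|)$ is achieved with zero error by a linear time-invariant loop around a plant of dimension $d$.
\end{proposition}

\begin{IEEEproof}
Let $q=\deg B$. The block companion matrix of the recursion $r_k+\sum_{i=1}^qB_ir_{k-i}=0$ has a real invariant subspace on which it acts as a map $A$ with eigenvalues $1/a_i$. The message is a point $\xi=(r_1,\dots,r_q)$ in the unit ball of this subspace. The plant output is the resulting solution $r_k=CA^{k-1}\xi$ for $k\ge1$, and is zero before. The encoder sends
\[
x=r+B(I+B)^{-1}y .
\]
Then $y=(I+B)(r+v)$ is the innovation of an observer driven by $r+v$, and $x=Bv+(I+B)r$. The sequence $(I+B)r$ vanishes after time $q$. Thus $\|x\|\le\sqrt{NP'}+O(1)$ for admissible $v$. For other noise, the encoder stops before exceeding its budget.

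The decoder computes $(I+B)^{-1}y=r+v$. Since $Q_0\succ0$, admissible noise satisfies $\|v\|\le c\sqrt N$ for a constant $c$. The last $q$ samples of $r$ form $A^{N-q}\xi$, so there is no error if these points are $3c\sqrt N$ apart. By comparing volumes, a maximal such set has at least $|\det A|^{N-q}(3c\sqrt N)^{-d}$ points.
\end{IEEEproof}

\section{Zero-Error Feedback Capacity of Parallel Channels and Optimality of Recursive Coding}

The converse uses a jammer that cancels a causally filtered copy of the input and adds Gaussian noise. We first show that the best such filter matches \eqref{bode} exactly.

\subsection{A Dual of the Bode Integral}

For complex $n\times n$ matrices $w,\alpha$ with $\|\alpha\|<1$, let
\begin{equation}\label{psi}
\psi(w,\alpha)=\max_{\|t\|\le1}\log\left|\frac{\det(I+wt)}{\det(I+\alpha t)}\right|\ \ge0 .
\end{equation}
Put $D=(I-\alpha^*\alpha)^{1/2}$ and $D_*=(I-\alpha\alpha^*)^{1/2}$, and define $s$ and $u$ by
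\begin{equation}\label{tsu}
s=t(I+\alpha t)^{-1}=D^{-1}(u-\alpha^*)D_*^{-1}.
\end{equation}
The condition $\|t\|\le1$ reads $s^*s\preceq(I-\alpha s)^*(I-\alpha s)$, and completing the square turns it into $\|u\|\le1$. So $t\leftrightarrow u$ is a bijection of the closed unit ball, with $t=s(I-\alpha s)^{-1}$. Moreover,
\begin{equation}\label{FG}
(I+wt)(I+\alpha t)^{-1}=(F+Gu)D_*^{-1},\qquad F=(I-w\alpha^*)D_*^{-1},\quad G=(w-\alpha)D^{-1}.
\end{equation}

\begin{proposition}\label{pball}
(a) Let $\bar u$ be a convex combination of values of $u$ that attain \eqref{psi}, and let $0<\delta<1$. There is a function $u(\lambda)$, analytic and contractive on the closed disc, such that $u(0)=(1-\delta)\bar u$ and, for $|\lambda|=1$,
\[
\log|\det(F+Gu(\lambda))D_*^{-1}|\ge\psi+n\log(1-\delta).
\]
(b) For $\epsilon>0$ there are $\Sigma,\Delta\succ0$, continuous in $(w,\alpha)$, such that $\frac12\log(\det\Sigma/\det\Delta)\le\psi+n\epsilon$ and, whenever $e=\xi-\alpha x$,
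\begin{equation}\label{lmi}
|e|^2-|x|^2+(wx+e)^*\Sigma^{-1}(wx+e)\le\xi^*\Delta^{-1}\xi .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Taking $t=0$ in \eqref{FG} shows that $[F\ G]$ has full row rank. Diagonalizing $FF^*$ and $GG^*$ by one congruence gives $F=EcU_1$ and $G=E\sigma U_2$. Here $E$ is invertible, $U_1,U_2$ are unitary, and $c,\sigma\succeq0$ are diagonal with $c^2+\sigma^2=I$. With $\tilde u=U_2uU_1^*$, Hadamard's inequality gives $|\det(c+\sigma\tilde u)|\le\prod_i(c_i+\sigma_i)$. Equality holds at $\tilde u=I$, so
\begin{equation}\label{psi2}
\psi=\log|\det E|-\log\det D_*+\sum\nolimits_i\log(c_i+\sigma_i).
\end{equation}

(a) Group the indices according to $c_i\sigma_i>0$, $c_i=0$ and $\sigma_i=0$. Equality requires the rows of $c+\sigma\tilde u$ to be orthogonal, with lengths $c_i+\sigma_i$. Hence the maximizers are $\tilde u=\diag(I,u_2,u_3)$, with $u_2$ unitary and $u_3$ any contraction. For $\bar u$, the middle block is a contraction, say $U\diag(\tau_i)U'$ with $U,U'$ unitary and $0\le\tau_i\le1$. Replace each $\tau_i$ by $(\tau_i+\lambda)/(1+\tau_i\lambda)$. This gives a maximizer for every $|\lambda|=1$. Multiplying it by $1-\delta$ reduces the determinant by a factor no smaller than $(1-\delta)^n$.

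(b) Put $e'=D_*^{-1}\xi$ and $x'=Dx+\alpha^*e'$. Then
\[
|e|^2-|x|^2=|e'|^2-|x'|^2,\qquad wx+e=Fe'+Gx'.
\]
For $\Pi\succ0$, let $\Sigma=F\Pi F^*+GG^*$ and $\Delta^{-1}=D_*^{-1}(I+\Pi^{-1})D_*^{-1}$. The third term of \eqref{lmi} is at most $e'^*\Pi^{-1}e'+|x'|^2$, which proves \eqref{lmi}. Choose $\Pi=U_1^*\diag(\pi_i)U_1$ with $\pi_i=(\sigma_i+\epsilon)/(c_i+\epsilon)$. This is a continuous function of $U_1^*c^2U_1=F^*(FF^*+GG^*)^{-1}F$. Since
\[
(c_i^2\pi_i+\sigma_i^2)(1+\pi_i^{-1})\le(c_i+\sigma_i)(c_i+\sigma_i+2\epsilon)\le(c_i+\sigma_i)^2(1+2\epsilon),
\]
the determinant bound follows from \eqref{psi2}.
\end{IEEEproof}

For a trigonometric polynomial $Q=w^*w\succ0$, factored as in (F1), define
\[
\cJ(Q)=\inf_\alpha\int\psi(w,\alpha),
\]
where $\alpha\in H^\infty$ is real and continuous on the closed disc, and $\|\alpha\|_\infty<1$. By uniform approximation, we may restrict to $\alpha=wJ$ with $J$ a polynomial.

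\begin{proposition}\label{pdual}
For every trigonometric polynomial $Q\succ0$, we have $\cB(Q)=\cJ(Q)$, and polynomials $B$ suffice in \eqref{bode}. Moreover,
\begin{equation}\label{scale}
\cB(\kappa^2Q)\le\cB(Q)+n\log\kappa,\qquad\kappa\ge1 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\cB_{\rm p}\le\cB\le\cB_{\rm c}$ be the suprema over real polynomials, real filters and complex filters.

\emph{Step 1: weak duality.} A feasible $B$ equals $\theta w$ for a Schur function $\theta\in H_0^\infty$. We have $\det(I+B)=\det(I+w\theta)$ and $\int\log|\det(I+\alpha\theta)|=0$. Hence $\cB_{\rm c}\le\cJ$. The function $\mu\mapsto\int\log|\det(\mu I+B)|$ is subharmonic, so its value at $1/\kappa$ is at most its maximum on $|\mu|=1$. This gives \eqref{scale} for $\cB_{\rm c}$. We shall prove that, for $0<\delta<1$,
\begin{equation}\label{goal}
\cB_{\rm p}\big((1+\delta)^2Q\big)\ge\cJ(Q)+n\log(1-\delta)-\delta .
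\end{equation}
As $\delta\to0$, this gives $\cJ\le\cB_{\rm c}$. Applied to $Q/(1+\delta)^2$, it also gives $\cB_{\rm c}\le\cB_{\rm p}$. So \eqref{goal} suffices.

\emph{Step 2: a penalized minimizer.} Let $\beta(\alpha)=-\log\det D$ and $\psi_\delta=(1-\delta)\psi+\delta\beta$, with $\psi_\delta=\infty$ when $\|\alpha\|=1$. We minimize $\int\psi_\delta(w,\alpha)$ over all real Schur functions.

Inside the disc, $\psi_\delta(w(z),\alpha(z))$ is at most the Poisson integral of its boundary values. Indeed, $\beta$ is convex, and for fixed $\|t\|<1$ the function $\log|\det(I+wt)|$ is subharmonic while $\log|\det(I+\alpha t)|$ is bounded and harmonic. Let $\alpha$ be a locally uniform limit of a minimizing sequence. Fatou's lemma, first on each circle $|z|=\rho$ and then as $\rho\to1$, shows that $\alpha$ is a minimizer.

Since $0\le\psi\le\text{const}+2n\beta$, the same Poisson bound makes the functions $\psi(w(z),\alpha(\rho z))$ uniformly integrable on the circle. Letting $\rho\to1$ gives
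\begin{equation}\label{geJ}
\int\psi(w,\alpha)\ge\cJ(Q).
\end{equation}
Next, $\rho|1+\lambda|\le|1+\rho\lambda|$ for $|\lambda|\le1$ and $0<\rho<1$. Applied to the eigenvalues of $\alpha t$, this gives $\psi(w,\rho\alpha)\le\psi(w,\alpha)-n\log\rho$. By minimality, $\delta\int[\beta(\alpha)-\beta(\rho\alpha)]\le-n\log\rho$. Dividing by $1-\rho$ and using Fatou's lemma, we get $\delta\int\tr\alpha^*\alpha D^{-2}\le n$. In particular,
\begin{equation}\label{L1}
(1-\|\alpha\|)^{-1}\in L^1 .
\end{equation}

\emph{Step 3: the gradient is strictly causal.} Let $\mathcal S$ be the set of real measurable functions
\[
s=D^{-1}\big((1-\delta)\bar u-\alpha^*\big)D_*^{-1},
\]
where $\bar u(\omega)$ is as in Proposition~\ref{pball}(a). Here and below, measurable selections are made on $(0,\pi)$ and extended by conjugation. By \eqref{tsu}, $\|s\|\le(1-\|\alpha\|)^{-1}$. Let $g$ be the real scalar outer function with $|g|=1-\|\alpha\|$. Then $g\mathcal S$ is convex, closed and bounded in $L^2$, and so is weakly compact.

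By Danskin's rule, the derivative of $\psi$ in a direction $\eta$ of $\alpha$ is the maximum of $-\re\tr\eta s$ over the maximizers of \eqref{psi}. The derivative of $\beta$ is the same expression at $u=0$. Perturb $\alpha$ to $\alpha+\tau g\eta$, where $\eta$ is a real polynomial and $\tau\downarrow0$. The factor $g$ keeps the perturbed function Schur and the difference quotients uniformly bounded. Minimality therefore gives
\[
\min_{s\in\mathcal S}\ \re\int\tr\eta gs\le0\quad\text{for every real polynomial }\eta .
\]
If $g\mathcal S$ were disjoint from $H^2_0$, strict separation would produce a real $\eta\in H^2$, and then a polynomial, violating this inequality. So $gs\in H_0^2$ for some $s\in\mathcal S$. By \eqref{L1} and (F2), $s\in H_0^1$.

On the circle, $I-\alpha s=(I+\alpha t)^{-1}$ has Hermitian part at least $I/2$. Since $I-\alpha s\in H^1$, the same holds in the disc, so its inverse lies in $H^\infty$. Thus $\theta=s(I-\alpha s)^{-1}$ lies in $H^1_0$. Its boundary values are contractions, so it is a Schur function.

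\emph{Step 4: a long delay.} At each $\omega$, apply Proposition~\ref{pball}(a) to the $\bar u$ of this $s$. Let $t(\omega,\lambda)$ correspond to $u(\omega,\lambda)$ under \eqref{tsu}, so that $t(\omega,0)=\theta$. By \eqref{FG}, on the torus,
\[
\log|\det(I+wt)|\ge\psi(w,\alpha)+n\log(1-\delta)+\log|\det(I+\alpha t)|.
\]
The last term is harmonic in $\lambda$. Its mean over the torus is thus $\int\log|\det(I+\alpha\theta)|$, which is nonnegative by Jensen's inequality. Define
\[
f(\omega,t)=\operatorname*{mean}_{|\mu|=1}\ \log|\det(I+w(t+\delta\mu I))|\ \ge\ \log|\det(I+wt)| .
\]
The polynomial in $\mu$ has leading coefficient $\delta^n\det w\ne0$, so $f$ is continuous. By \eqref{geJ}, the mean of $f(\omega,t(\omega,\lambda))$ is at least $\cJ(Q)+n\log(1-\delta)$.

The Fourier series of $t$ contains only terms $z^i\lambda^j$ with $j\ge1$, or with $j=0$ and $i\ge1$. Its Fej\'er means are real contractions with the same property, and they converge to $t$ in $L^2$. Choose one of them, $t'(z,\lambda)$, that lowers the mean of $f$ by less than $\delta$. For large $k$, $\theta_k(z)=t'(z,z^k)$ is a Schur polynomial vanishing at $0$. By equidistribution, $\int f(\omega,\theta_k)$ tends to the mean of $f(\omega,t')$. Finally, $B=(\theta_k+\delta z^lI)w$ satisfies $B^*B\preceq(1+\delta)^2Q$, and by (F5) its Bode integral tends to $\int f(\omega,\theta_k)$ as $l\to\infty$. This proves \eqref{goal}.
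\end{IEEEproof}

\subsection{Zero-Error Feedback Capacity of Parallel Channels}

Proposition~\ref{pdual} supplies one jammer for each weight. The encoder, however, can shift its power among channels and frequencies in response to the noise, and $\cB$ is not concave. The jammer below therefore changes its weight as the transmission proceeds.

\begin{theorem}\label{tcap}
For every $P>0$,
\[
C_0(P)=\sup_{Q\in\cQ}\cB(PQ),
\]
and the loops of Proposition~\ref{pcode} achieve every smaller rate. For $R>C_0(P)$ there is a random jammer, which forms $v_k$ from $x_1,\dots,x_k$ without knowing the code, with the following property. Uniformly over all codes with at least $\mathrm e^{NR}$ equiprobable messages, the noise is admissible with probability tending to $1$, and the probability of correct decoding tends to $0$.
\end{theorem}

\begin{IEEEproof}
Denote the supremum by $C^*$.

\emph{Step 1: achievability.} Given $Q\in\cQ$ and $\epsilon>0$, choose a trigonometric polynomial $Q'\succ0$ with $Q\preceq Q'\preceq Q+\epsilon Q_0$. Note that $Q+\epsilon Q_0\in(1+\epsilon)\cQ$. By \eqref{scale}, $\cB(PQ'/(1+2\epsilon))\ge\cB(PQ)-n\epsilon$. Propositions~\ref{pcode} and~\ref{pdual} now give $C_0\ge C^*$.

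\emph{Step 2: a finite family of filters.} Let $R>C^*$, and fix $\epsilon>0$ with $C^*+(3n+4)\epsilon<R$. By compactness, there are trigonometric polynomials $Q_1,\dots,Q_h\succ0$, of degree at most some $p$, such that
\begin{itemize}
\item[(i)] each $Q\in\cQ$ satisfies $(1+\epsilon)Q\preceq Q_i$ for some $i$;
\item[(ii)] each $Q_i$ is dominated by an element of $(1+2\epsilon)\cQ$.
\end{itemize}
To obtain them, approximate $(1+\epsilon)Q+\epsilon Q_0/2$ for $Q$ in a fine net of $\cQ$.

Choose a smooth function $\phi$ on $\mathbb R$, with $\phi'$ between two positive constants and $\phi''$ bounded, such that
\[
\phi(0)=0,\qquad\phi(-P)\ge-\epsilon/h,\qquad\phi(\epsilon P/2)\ge R .
\]
Put $\Gamma(s)=\sum_i\phi(s_i)$ for $s\in\mathbb R^h$. Let $\mathcal G$ be a finite $\kappa$-net of the range of $\nabla\Gamma$. We will choose $\kappa$ small, then a number $\tau$ large, then an integer $L$ large, and finally let $N\to\infty$. Constants denoted by $K$ do not depend on $\kappa,\tau,L,N$ or the code.

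For $\mu\in\mathcal G$, put $|\mu|=\sum_i\mu_i$ and $Q^\mu=P\sum_i\mu_iQ_i/|\mu|=w^*w$. By (ii) and Proposition~\ref{pdual}, $\cJ(Q^\mu)\le C^*+n\epsilon$. Choose a polynomial $J_\mu$ for which $\alpha=wJ_\mu$ comes within $n\epsilon$ of this infimum. Apply Proposition~\ref{pball}(b) at each frequency, and put
\[
\Sigma_\mu=w^{-1}\Sigma w^{-*}/(2|\mu|),\qquad\Delta_\mu=w^{-1}\Delta w^{-*}/(2|\mu|).
\]
These spectra are real and continuous, and
\begin{equation}\label{val}
\tfrac12\int\log(\det\Sigma_\mu/\det\Delta_\mu)\le C^*+3n\epsilon .
\end{equation}
For finitely supported $x,\xi$ and $v=\xi-J_\mu x$, integrating \eqref{lmi} gives
\begin{equation}\label{key}
\sum\nolimits_i\mu_i\big(P\|v\|_{Q_i}^2-\|x\|^2\big)+\tfrac12\|x+v\|^2_{\Sigma_\mu^{-1}}\le\tfrac12\|\xi\|^2_{\Delta_\mu^{-1}} .
\end{equation}
We have $J_\mu^*Q^\mu J_\mu\prec I$, and \eqref{lmi} with $x=0$ gives $\Delta_\mu^{-1}\succeq2|\mu|Q^\mu$. Hence $\|J_\mu\|_\infty\le K$ and $\Delta_\mu\preceq KI$.

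\emph{Step 3: the jammer.} The jammer first removes large bursts from the input. Let $x''_k=0$ if $|x_k|^2\le\sqrt N$, and otherwise let $x_k''$ be a point of $\mathbb Z^n$ nearest to $x_k$. Then $x'=x-x''$ satisfies $\|x'\|^2\le NP$ and $|x_k'|^2\le\sqrt N$. The sequence $x''$ has at most $P\sqrt N$ nonzero terms, so it takes $\mathrm e^{o(N)}$ values.

Divide time into frames, each with $L$ active times followed by $g=1+p+\max_\mu\deg J_\mu$ guard times. An incomplete last frame counts as guard time. The number of guard times is then $N_g\le Ng/L+L+g$. The jammer keeps a state, with $s^0=0$, and acts in frame $b$ as follows.
\begin{enumerate}
\item It picks $\mu=\mu^b\in\mathcal G$ within $\kappa$ of $\nabla\Gamma(s^{b-1})$.
\item It draws $\xi^b$, supported on the active times, with density proportional to $\exp(-\frac12\|\xi\|^2_{\Delta_\mu^{-1}})$.
\item It forms $v^b=\xi^b-J_\mu x^b$, where $x^b$ is $x'$ restricted to those times.
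\item It sets $s^b=s^{b-1}+c^b/N$, where $c^b_i=P\|v^b\|_{Q_i}^2-\|x^b\|^2$.
\end{enumerate}
The noise is $v=\sum_bv^b+\eta$, where $\eta$ is standard white Gaussian at guard times and zero elsewhere. This rule is causal. The supports of the $v^b$ are more than $p$ apart, so the $v^b$ are orthogonal for every $Q_i$.

\emph{Step 4: the information density.} Given $m$, the output $y_k$ is the current sample of $\xi^b$ or $\eta$ plus a function of past outputs. Hence the density $f(y|m)$ is the product of the Gaussian densities of the $\xi^b$ and of $\eta$.

The label $T=(x'',(\mu^b)_b)$ is a function of $(m,y)$. It takes at most $\mathrm e^{o(N)}|\mathcal G|^{N/L}\le\mathrm e^{\epsilon N}$ values. For each value of $T$, define a probability density $q_T(y)$ with independent parts: the active part of $y-x''$ in frame $b$ is $\mathcal N(0,T_L(\Sigma_{\mu^b}))$, and each guard output is $\mathcal N(0,\tau^2I)$. Put $\iota=\log(f(y|m)/q_T(y))$.

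On the active times of frame $b$, $y-x''$ agrees with $x^b+v^b$. If $a_L$ is the restriction of a sequence $a$ to $L$ consecutive times, then $a_L^{\mathrm T}T_L(\Sigma)^{-1}a_L\le\|a\|^2_{\Sigma^{-1}}$. Indeed, both sides are suprema of $2\langle a,a'\rangle-\|a'\|^2_\Sigma$, the left one over fewer $a'$. So \eqref{key} gives
\begin{equation}\label{iota}
\iota\le\sum_b\Big[\tfrac12\log\det\big(T_L(\Sigma_{\mu^b})T_L(\Delta_{\mu^b}^{-1})\big)-\mu^b\cdot c^b\Big]+nN_g\log\tau+\frac{\|y\|^2}{2\tau^2}.
\end{equation}

The conditional covariance of each $\xi^b$ is at most $KI$. Hence the event
\[
\mathcal E=\Big\{\max_b\|\xi^b\|^2\le\sqrt N,\ \ \sum\nolimits_b\|\xi^b\|^2\le KN,\ \ \|\eta\|^2\le2nN_g\Big\}
\]
has probability tending to $1$, uniformly in the code. On $\mathcal E$ we have $\|y\|^2\le KN$, $\sum_b|c^b|\le KN$ and $\max_b|c^b|\le KL\sqrt N$. If $s$ is the final state, Taylor's formula gives
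\[
\sum\nolimits_b\mu^b\cdot c^b\ge N\Gamma(s)-\kappa KN-KL\sqrt N .
\]
Insert this in \eqref{iota}, use (F4) and \eqref{val}, and choose $\kappa,\tau,L$ in that order. For large $N$ we obtain
\begin{equation}\label{main}
\iota/N+\Gamma(s)\le C^*+(3n+1)\epsilon\quad\text{on }\mathcal E .
\end{equation}

\emph{Step 5: conclusion.} Since $s_i\ge-P$, we have $\Gamma(s)\ge-\epsilon$. So on $\mathcal E$,
\[
f(y|m)\le\mathrm e^{N(C^*+(3n+2)\epsilon)}\sum\nolimits_Tq_T(y).
\]
Integrating over the disjoint decoding regions bounds the probability of $\mathcal E$ and correct decoding by $\mathrm e^{N(C^*+(3n+3)\epsilon-R)}\le\mathrm e^{-\epsilon N}$.

Also, $\Pr\{\iota<-2\epsilon N\}\le\mathrm e^{-2\epsilon N}\sum_T\int q_T(y)\,\mathrm dy\le\mathrm e^{-\epsilon N}$. On the rest of $\mathcal E$, \eqref{main} gives $\phi(s_i)\le C^*+(3n+4)\epsilon<R$, and so $s_i<\epsilon P/2$ for every $i$. By orthogonality, $\|\sum_bv^b\|^2_{Q_i}\le(1+\epsilon/2)N$. Since $\|\eta\|_{Q_i}^2\le KN_g$, it follows for large $L$ that $\|v\|_{Q_i}^2\le(1+\epsilon)N$. By (i), $v$ is admissible. In particular, no zero-error code of rate $R$ exists for large $N$.
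\end{IEEEproof}

Note that the jammer does not depend on the code. The capacity is therefore unchanged if the terminals share secret randomness and tolerate any fixed error probability below $1$.

The plants in \cite{fz} have dimension $n$, whereas the long delays in Proposition~\ref{pdual} may produce many unstable modes. For the constraints \eqref{cov}, only a bounded number of modes need to carry the message.

\begin{theorem}\label{tmodes}
If $\cQ$ consists of trigonometric polynomials of degree at most $p$, then every rate below $C_0(P)$ is achieved by Proposition~\ref{pcode} with $d\le n(p+1)$.
\end{theorem}

\begin{IEEEproof}
Let $0<R<C_0(P)$. By Theorem~\ref{tcap} and \eqref{scale}, there are $P'<P$ and a positive definite $Q\in\cQ$ with $\cB(P'Q)>R$. Write $P'Q=w^*w$, and let $w^*$ also denote $w(1/z)^{\mathrm T}$. By changing $P'$ slightly, we may assume that $\det(I-ww^*)\not\equiv0$.

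For small $\epsilon>0$, put $\chi(z)=\log(1/|z|)-\epsilon(2+\re z)$ and $\gamma(z)=1+\epsilon z$. The set $\Omega=\{|z|<1:\chi>0\}$ is a Jordan domain that contains $0$ and has its closure in the open disc. For a real Schur function $\theta\in H_0^\infty$, let $\Phi(\theta)$ be the sum of $\chi$ over the zeros of $\det(I+w\theta)$ in $\Omega$. By Hurwitz's theorem, $\Phi$ is continuous under locally uniform convergence, so it has a maximizer $\theta$. By Proposition~\ref{pdual}, $\Phi(\theta)>R$ when $\epsilon$ is small. Since $\chi\le\log(1/|z|)$, it suffices to show that there are at most $n(p+1)$ zeros in $\Omega$. We then replace $\theta$ by a Fej\'er mean and select the nearby zeros in Proposition~\ref{pcode}.

Move $\theta$ towards another real Schur function $\theta'\in H^\infty_0$, and follow only the zeros now in $\Omega$. Their contribution is a lower bound for $\Phi$ that is exact at $\theta$. By the residue theorem, its derivative is
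\[
\re\oint\gamma\tr\big[(I+w\theta)^{-1}w(\theta'-\theta)\big]\frac{\mathrm dz}{2\pi\mathrm jz}=\re\int\tr k(\theta'-\theta).
\]
Here the contour runs just inside $\partial\Omega$, and $k$ is the sum of the principal parts of $\gamma(I+w\theta)^{-1}w$ in $\Omega$. The derivative is nonpositive, and $k$ is real, so $\theta$ is extremal in (F3). For the corresponding $K$, on the circle,
\[
Y:=(I+w\theta)K\theta(I+w\theta)^*=(I+w\theta)K(\theta+w^*)\succeq0 .
\]
In $\Omega$ we have $K=\gamma(I+w\theta)^{-1}w+k'$ with $k'$ analytic. So $(I+w\theta)K$ has no poles, and $z^pY\in H^1$. Being Hermitian, $Y$ is a trigonometric polynomial of degree at most $p$. In $\Omega\setminus\{0\}$,
\[
\Xi:=Y+\gamma(I-ww^*)=(I+w\theta)\big(\gamma I+k'(\theta+w^*)\big).
\]
Thus the zeros to be counted are, with multiplicity, zeros of the polynomial $\det(z^p\Xi)$.

This polynomial is not identically zero. To see this, take a point of the circle where $\gamma$ is not real and $I-ww^*$ is invertible. If $\Xi e=0$ there, the imaginary part of $e^*\Xi e/\gamma$ gives $Ye=0$, and hence $e=0$.

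For all small $\kappa>0$, the matrix $(\Xi+\kappa I)/\gamma=(Y+\kappa I)/\gamma+I-ww^*$ is invertible at $z=\pm1$. On each open half circle its imaginary part is definite, so the argument of its determinant changes by at most $n\pi$. Since $\gamma$ has winding number zero, $\det(z^p(\Xi+\kappa I))$ has at most $np+n$ zeros in the disc. Hurwitz's theorem, with $\kappa\to0$, gives the same bound for $\det(z^p\Xi)$.
\end{IEEEproof}

When the channels are constrained separately, the capacity reduces to a power allocation problem.

\begin{corollary}\label{calloc}
Suppose that the noise of channel $\ell$ is constrained by a scalar class $\cQ_\ell$, with capacity $C_{0,\ell}$, and that there are no joint constraints. Then
\[
C_0(P)=\sup_{P_\ell\ge0,\ \sum_\ell P_\ell=P}\ \sum_{\ell=1}^nC_{0,\ell}(P_\ell).
\]
\end{corollary}

\begin{IEEEproof}
Separate codes achieve the right side. For the converse, $\cQ$ consists of the weights $\diag(\pi_\ell Q_\ell)$, with $Q_\ell\in\cQ_\ell$ and $\pi$ a probability vector. By \eqref{psi2}, $\psi$ is additive for diagonal $w$ and $\alpha$. Proposition~\ref{pdual} then gives $\cB(\diag(Q'_\ell))\le\sum_\ell\cB(Q'_\ell)$ for positive trigonometric polynomials $Q'_\ell$. Approximate as in Step~1 of Theorem~\ref{tcap}.
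\end{IEEEproof}

We next give explicit solutions for parallel channels without temporal constraints, and for a single channel with one lag.

\begin{example}
Take $p=0$ in \eqref{cov}, and let $V_0$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$. For a constant scalar weight $w^2$, the filters $B=-wz$ and $\alpha=\min\{w,1/w\}$ show that $\cB=\log^+w$; the cases $w=0,1$ follow by monotonicity. After a rotation, additivity shows that $\cB(Q)$ is the sum of $\frac12\log^+$ over the eigenvalues of a constant $Q$. For given eigenvalues, $\tr QV_0$ is minimized by a $Q$ that commutes with $V_0$. Hence
\[
C_0(P)=\max_{\sum_\ell P_\ell=P}\sum_{\ell=1}^n\frac12\log^+\frac{P_\ell}{\lambda_\ell}=\max_{0\le k\le n}\sum_{\ell=1}^k\frac12\log\frac{P}{k\lambda_\ell}.
\]
As in \cite{fz}, the plant has one real mode on each active eigenchannel. The active channels, however, receive equal power instead of water-filling powers.
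\end{example}

\begin{example}\label{eone}
Let $n=1$ and $w=w_0+w_1z$ with $w_0>w_1\ge0$; the substitution $z\to-z$ covers $w_1<0$. If $w(1)\le1$, then $\cB(|w|^2)=0$. Otherwise, let $a\in(0,1)$ solve $aw(a)=1$. Put $B=-zw$, $b=aw_1$ and $c=1/(1+ab)$, so that $1+B=(1-z/a)(1+bz)$. Let
\[
g=\frac1{1+B}=\frac c{1-z/a}+\frac{1-c}{1+bz},\qquad h=\frac c{1-az}+\frac{1-c}{1+bz}.
\]
On the circle, $g$ and $h$ have the same imaginary part, $\re h>\frac12$, and $|\re g-\frac12|\le\re h-\frac12$. It follows that $|g+(1-g)\tau|\le|h+(1-h)\tau|$ for $|\tau|=1$. Take $\alpha=(1-1/h)/z$ and write $t=-z\tau$ in \eqref{psi}. Then $\psi=\log|h/g|$, and so $\cB(|w|^2)=\log(1/a)$.

Now take \eqref{cov} with $p=1$, $V_0=1$ and $V_1=r$. By the Cauchy--Schwarz inequality, the largest value of $w(\pm a)^2$ subject to $w_0^2+w_1^2+2rw_0w_1\le P$ is $P(1+2|r|a+a^2)/(1-r^2)$. Therefore $C_0(P)=\log^+(1/a)$, where $a>0$ solves
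\begin{equation}\label{quartic}
Pa^2(1+2|r|a+a^2)=1-r^2 .
\end{equation}
\end{example}

We finally compare $C_0$ with the Gaussian feedback capacity of a single channel. For a noise spectrum $S$ with $\log S\in L^1$, \cite[Theorem~3.2]{kim} states that
\begin{equation}\label{kimf}
C_{\rm f}(S,P)=\sup\Big\{\frac12\int\log\big(|1+B|^2+X\big):\ B\in H_0^2,\ X\ge0,\ \int(|B|^2+X)S\le P\Big\}.
\end{equation}
Taking $X=0$ shows that $C_0(P)\le C_{\rm f}(S,P)$ whenever $S$ has the autocovariances in \eqref{cov}. For $p=0$ the inequality is always strict. With memory, it need not be.

Let $1/|w_\infty|^2$ be Burg's autoregressive spectrum with autocovariances $V=(V_0,\dots,V_p)$, where $w_\infty$ has no zeros in the closed disc. Let $K_\infty$ be the element of least $L^1$ norm in $1/\overline{w_\infty}+H^1$. Call $V$ \emph{regular} if $|K_\infty|$ is bounded away from zero. For instance, $V=(1,0,\dots,0,r)$ is regular for $0<|r|<1$, since (F3) with $\theta=\pm z^p$ shows that $K_\infty$ is a nonzero multiple of $z^{-p}|1-rz^p|^{-2}$. In particular, every nonwhite $V$ is regular when $p=1$.

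\begin{theorem}\label{tfree}
Let $n=1$ and $p\ge1$. The regular $V$ form a nonempty open set. If $V$ is regular, then for all sufficiently large $P$,
\[
C_0(P)=\min\{C_{\rm f}(S,P):\ S\text{ has autocovariances }V_0,\dots,V_p\}.
\]
\end{theorem}

\begin{IEEEproof}
Put $M=1+2\re B+Q=|1+B|^2+Q-|B|^2$. Maximize $\int\log M$ over $B\in H_0^\infty$ and trigonometric polynomials $Q$ of degree at most $p$, subject to $|B|^2\le Q$ and $\langle Q,V\rangle\le P$. A maximizer exists by concavity and weak compactness. We first show that $|B|^2=Q$ for large $P$.

Let $q=|w_\infty|^2$. Since $\langle Q,V\rangle=\int Q/q$, Jensen's inequality shows that $q$ is the unique maximizer of $\int\log Q'$ over the class \eqref{cov}. We have $\int\log M\ge\int\log Pq$ and $(\sqrt Q-1)^2\le M\le(\sqrt Q+1)^2$. Hence $Q/P\to q$ and $M/P\to q$ uniformly as $P\to\infty$.

For large $P$, write $Q=|w|^2$ and $B=\theta w$, with $w/\sqrt P\to w_\infty$. By first-order optimality, $\theta$ is extremal in (F3) for $k=w/M$. Write the minimizer as $K=w(1/M-u)$ with $u\in H^1$, and put $\nu=|K|/Q$. Then
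\begin{equation}\label{kkt}
1/M-u=\nu\overline B,\qquad\nu\,(Q-|B|^2)=0 .
\end{equation}
Since $(1+B)(B+Q)-BM=Q-|B|^2$, it follows that
\[
W:=B-u(1+B)(B+Q)=|K|M-(Q-|B|^2)/M .
\]
So $W$ is real-valued and $z^pW\in H^1$, which makes $W$ a trigonometric polynomial of degree at most $p$. Moreover, $W\ge-1$ and $\max\{W,0\}=|K|M$.

Since $\sqrt P\,w/M\to1/\overline{w_\infty}$ uniformly, the minimal norms $\|\sqrt PK\|_1$ tend to $\|K_\infty\|_1$. Hence $W/\sqrt P$ is bounded. Consider a subsequence along which it tends to some $W_\infty\ge0$. Then $|\sqrt PK|\to W_\infty/q$ uniformly. Any weak limit of $\sqrt PK$ lies in $1/\overline{w_\infty}+H^1$ and has modulus at most $W_\infty/q$, whose integral is $\|K_\infty\|_1$. By uniqueness, the limit is $K_\infty$, and $W_\infty=q|K_\infty|$. The same argument, with $V$ varying in place of $P$, shows that the trigonometric polynomial $q|K_\infty|$ depends continuously on $V$. So regularity is an open condition. For regular $V$ and large $P$ we get $W>0$. Thus $\nu>0$, $|B|^2=Q$ and $M=|1+B|^2$.

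Put $S=1/M+\nu$, which is bounded above and away from zero. Vary $Q$ in a direction $\dot Q$, keeping $\theta$ fixed. By \eqref{kkt}, the objective has derivative
\[
\int(\dot Q+2\re\theta\dot w)/M=\int\big(\dot Q/M+2\nu\re\overline w\dot w\big)=\int S\dot Q .
\]
Hence $\langle Q,V\rangle=P$, and for some $\mu>0$ the spectrum $S/\mu$ has autocovariances $V$. In particular, $\int|B|^2S=\mu P$.

Let $(B',X)$ be feasible in \eqref{kimf} for $S/\mu$. Since $u$ is bounded, $\int uB'=0$, and \eqref{kkt} gives
\[
\int\frac{|1+B'|^2+X}M-\int(|B'|^2+X)S=\int\Big[\frac1M+\nu\big(|B|^2-|B'-B|^2-X\big)\Big].
\]
The right side is largest at $(B,0)$, where the left side equals $1-\mu P$. So the first integral on the left is at most $1$. By Jensen's inequality and Theorem~\ref{tcap},
\[
C_{\rm f}(S/\mu,P)\le\tfrac12\int\log M=\int\log|1+B|\le C_0(P).
\]
The reverse inequality was noted after \eqref{kimf}.
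\end{IEEEproof}

In this regime, an adversary who knows the code and the message, and needs to cause only one error, reduces the rate no more than a stationary Gaussian noise does. For $p=1$ and $r\ne0$, the root of \eqref{quartic} therefore also solves, at high power, the feedback version of the worst-noise problem of \cite{dc}.

\section{Conclusion}

We have shown that the zero-error feedback capacity of parallel channels under time-invariant quadratic noise constraints is a constrained Bode integral. Observer loops of the kind studied in \cite{fz} achieve it, and a causal jammer defeats every code of higher rate. We have not decided whether almost every autocovariance sequence is regular, or when Theorem~\ref{tfree} extends to coupled parallel channels. The effect of noise in the feedback link also remains open.

\end{document}
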